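# A Short Proof of Strong Duality for Chance-Constrained Stochastic Optimal Control with Matched Noise and Control Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patil, Duarte, Bisetti, and Tanaka showed that a continuous-time stochastic optimal control (SOC) problem with a bound on the exit probability has no duality gap. Their theorem concerns well-posed control-affine dynamics with a quadratic control cost. It assumes that the noise covariance is matched to the control cost, that the problem is strictly feasible, and that the failure probability of the optimal penalized policy is continuous in the multiplier. This paper gives a short, self-contained proof that needs only the first two assumptions. Girsanov's theorem, martingale representation, and Jensen's inequality show that the multiplier simply rescales the odds of failure. The optimal multiplier can therefore be written down, and the continuity, which was conjectured to hold under mild conditions, follows as well. No partial differential equation or compactness argument is used.

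**Index Terms.** Chance constraints, stochastic optimal control, exit time, strong duality, change of measure.

## I. Introduction

### A. Motivation

A controller for a noisy system usually cannot rule out failure at a reasonable cost, so one asks instead that the probability of failure stay below a tolerance. It is much easier to charge a fixed price for failing and optimize without a constraint. Strong duality says that, at the right price, the second problem solves the first.

Patil, Duarte, Bisetti, and Tanaka [1, Theorem 3] established this for the systems treated by path integral control. Their argument regards the constraint as an arbitrary nonconvex function of the policy. But the constraint is the probability of a single event, and using this fact makes most of the argument unnecessary.

### B. Literature Review

The proof in [1] has two stages. The first solves the penalized problem by a verification theorem for the Hamilton–Jacobi–Bellman (HJB) equation, a logarithmic transformation, and an appeal to the classical solvability of a linear boundary value problem. That problem may be degenerate, and its boundary data are generally discontinuous. The second stage obtains a dual maximizer from semicontinuity and coercivity, and proves complementary slackness by three perturbation arguments. These rely on a continuity hypothesis [1, Assumption 3], which is left as a conjecture. Modali and Tanaka [2, Assumption A5] still assume both classical solvability and this continuity. We know of no other proof of the theorem. For duality under general expectation constraints, see Pfeiffer, Tan, and Zhou [3].

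The ideas used below have precedents. The variational formula for the penalized problem is of Boué–Dupuis type [4]. The control that attains it is Föllmer's drift [5], and our construction follows Lehec [6] and Bierkens and Kappen [7]. Thijssen and Kappen [8] showed that the optimal control makes the importance weight constant, which is the idea behind our uniqueness argument. The Gibbs form of the optimal path law appears in [1, Appendix C], where it is used to estimate risk but not to prove duality.

Explicit multipliers for probability constraints are also known in relative entropy minimization; see Jaimungal, Pesenti, and Sánchez-Betancourt [9]. The closest result is that of Wang, De Santi, Zavlanos, Krause, and Johansson [10, Theorem 1]. They obtain formula (14) below for a static optimization over the output distribution of a generative model.

### C. Contributions

This paper contributes a direct route from these ideas to the theorem of [1]. (1) Under the matching condition, the penalized problem is solved by one chain of inequalities and one martingale. This needs neither the HJB equation of [1] nor the theory of relative entropy on path space used in [6], [7]. It requires no ellipticity, boundary regularity, or smoothing of the failure indicator. (2) With strict feasibility added, the whole second stage of [1] is replaced by solving one scalar equation. (3) The continuity hypothesis of [1] is shown to follow from the matching condition.

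The entire proof is in Section IV. The Appendix, on which the proof does not depend, recovers the feedback form of the optimal policy.

### Notation

We write $|u|_R^2=u^\top Ru$, and $\mathbf 1_A$ for the indicator of $A$. Time integrals without limits run over $[t_0,T]$. The arguments $(x(t),t)$ of coefficients are usually omitted.

## II. Preliminaries

Let the safe region $\mathcal X_s\subset\mathbb R^n$ be bounded and open, and put $\mathcal Q=\mathcal X_s\times[t_0,T)$. Fix $x_0\in\overline{\mathcal X_s}$, and let $\mathcal T$ be the space of continuous paths on $[t_0,T]$ that start at $x_0$.

### A. Controlled and Uncontrolled Processes

The controlled and uncontrolled states start at $x_0$ and satisfy

$$dx=f\,dt+Gu\,dt+\Sigma\,dw,\tag{1}$$

$$d\hat x=f\,dt+\Sigma\,dw.\tag{2}$$

Here $w$ is a $k$-dimensional Wiener process, $u\in\mathbb R^m$, and $f,G,\Sigma$ are Borel functions of state and time. As in [1], $\Sigma$ has full column rank, with left pseudo-inverse $\Sigma^\dagger$.

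Also as in [1], equation (2) is well posed. By this we mean that, from any state at any stopping time, it has a strong solution that is unique pathwise and in law and is measurable in the initial data. The usual Lipschitz and linear growth conditions suffice. We denote the law of $\hat x$ on $\mathcal T$ by $P$.

### B. Exit Time and Failure

For $x\in\mathcal T$, let $t_f=\inf\{t>t_0:(x(t),t)\notin\mathcal Q\}$. The set of failing paths is

$$F=\{x:\ x(t)\notin\mathcal X_s\text{ for some }t\in(t_0,T]\}=\{x:\ x(t_f)\in\partial\mathcal X_s\}.$$

### C. Two Classical Theorems

Beyond elementary Itô calculus, the proof uses the following two results.

*Girsanov's theorem* [11, Section 3.5]. Let $v$ be progressively measurable with $\int|v|^2dt<\infty$ a.s., and set

$$\mathcal E(v)=\exp\Big(\int v^\top dw-\frac12\int|v|^2dt\Big).$$

If $\mathcal E(v)$ has mean one, then $w-\int_{t_0}^{\cdot}v\,dt$ is a Wiener process under the measure with density $\mathcal E(v)$. The mean is one whenever $\int|v|^2dt$ is bounded.

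*Martingale representation* [11, Section 3.4]. A bounded martingale in the augmented filtration of $w$ has a continuous version of the form $M(t_0)+\int_{t_0}^t\zeta^\top dw$, with $\zeta$ predictable and square integrable.

## III. Problem Formulation

### A. Chance-Constrained SOC Problem

Let $\psi\ge0$, $V\ge0$, and $R=R^\top\succ0$ be Borel, with $V$ integrable along paths. The state cost of a path is

$$S(x)=\psi(x(t_f))\,\mathbf 1_{x(t_f)\in\mathcal X_s}+\int_{t_0}^{t_f}V(x(t),t)\,dt\ \in[0,\infty).$$

An *admissible policy* is a progressively measurable functional $u$ of the state history, together with a solution of (1) along which $\int|u|_R^2dt<\infty$ a.s. The last condition holds for every policy of finite cost. Since the problem ends at $t_f$, we set $u=0$ afterwards. Two policies are identified if they give the state the same law and agree at almost every time on almost every path. Put

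$$C(u)=\mathbb E\Big[S(x)+\frac12\int|u|_R^2\,dt\Big],\qquad P_{\rm fail}(u)=\mathbb P(x\in F).\tag{3}$$

**Problem 1 (Chance-constrained SOC problem).** Given $\Delta\in(0,1)$, minimize $C(u)$ over admissible policies with $P_{\rm fail}(u)\le\Delta$.

**Remark 1.** We allow weak solutions of (1), so no regularity of the closed loop has to be assumed. In [1], equation (1) is assumed throughout to have unique strong solutions. Under that assumption the solution attached to a policy is its strong solution, and the results below apply unchanged.

### B. Dual SOC Problem

For $\eta\ge0$, let $S_\eta=S+\eta\mathbf 1_F$. The Lagrangian and the dual function are

$$\mathcal L(u;\eta)=C(u)+\eta\big(P_{\rm fail}(u)-\Delta\big)=\mathbb E\Big[S_\eta(x)+\frac12\int|u|_R^2\,dt\Big]-\eta\Delta,\tag{4}$$

$$g(\eta)=\inf_u\mathcal L(u;\eta).\tag{5}$$

**Problem 2 (Dual SOC problem).** Maximize $g(\eta)$ over $\eta\ge0$.

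The definitions give weak duality:

$$g(\eta)\le\mathcal L(u;\eta)\le C(u)\qquad\text{for all }\eta\ge0\text{ and all feasible }u.\tag{6}$$

## IV. Main Results

We first solve (5) for each $\eta$, and then choose $\eta$ so that (6) becomes an equality.

### A. Computation of the Dual Function

**Assumption 1 (Matching).** There is a constant $\lambda>0$ such that, on $\overline{\mathcal Q}$,

$$\Sigma\Sigma^\top=\lambda\,GR^{-1}G^\top.\tag{7}$$

On $\overline{\mathcal Q}$, put $B=\Sigma^\dagger G$ and $K=\lambda R^{-1}B^\top$. By (7), $G$ and $\Sigma$ have the same range, so $G=\Sigma B$. Multiplying (7) by $\Sigma^\dagger$ on the left and by its transpose on the right gives $BK=I$, and hence $GK=\Sigma$. Since $RK=\lambda B^\top$, expanding the last square shows that

$$|u|_R^2=\lambda|Bu|^2+|u-KBu|_R^2.\tag{8}$$

Thus a control $u$ adds the drift $v=Bu$ to the noise, and $Kv$ is the cheapest control that does so.

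**Lemma 1.** *Suppose Assumption 1 holds. Let $u$ be admissible, $v=Bu$, and $L=\mathcal E(-v)>0$. For every Borel $H:\mathcal T\to[0,\infty)$,*

$$\mathbb E[L\,H(x)]\le\int_{\mathcal T}H\,dP.\tag{9}$$

*Proof.* Let $\sigma_j=T\wedge\inf\{t:\int_{t_0}^t|v|^2ds\ge j\}$ and $v_j=v\mathbf 1_{t\le\sigma_j}$. Let $x_j$ be the state obtained by switching the control off at $\sigma_j$. It solves (2) with $dw$ replaced by $dw+v_j\,dt$. By Girsanov's theorem, it therefore has law $P$ under the density $\mathcal E(-v_j)$. On the event $\{\sigma_j=T\}$ we have $x_j=x$ and $\mathcal E(-v_j)=L$, so

$$\mathbb E[L\,H(x)\mathbf 1_{\sigma_j=T}]\le\mathbb E[\mathcal E(-v_j)H(x_j)]=\int_{\mathcal T}H\,dP.$$

By (8), $\int|v|^2dt<\infty$ a.s., so these events increase to an event of probability one. Let $j\to\infty$. ∎

The solution of (5) is described by the weighted masses of the safe and the failing uncontrolled paths,

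$$a=\int_{F^c}e^{-S/\lambda}\,dP,\qquad b=\int_Fe^{-S/\lambda}\,dP.\tag{10}$$

Set $Z_\eta=\int_{\mathcal T}e^{-S_\eta/\lambda}dP=a+be^{-\eta/\lambda}>0$. Let $Q_\eta$ be the probability measure with density $e^{-S_\eta/\lambda}/Z_\eta$ with respect to $P$.

**Theorem 1.** *Suppose Assumption 1 holds. For each $\eta\ge0$, problem (5) has a unique optimal policy $u^*(\cdot\,;\eta)$, and under it the state has law $Q_\eta$. Moreover,*

$$g(\eta)=-\lambda\log\big(a+be^{-\eta/\lambda}\big)-\eta\Delta,\tag{11}$$

$$P_{\rm fail}\big(u^*(\cdot\,;\eta)\big)=Q_\eta(F)=\frac{b}{b+ae^{\eta/\lambda}}.\tag{12}$$

*Proof. Lower bound.* Let $C(u)<\infty$, take $v$ and $L$ as in Lemma 1, and put $Y=Le^{-S_\eta(x)/\lambda}$. By (8), $\mathbb E\int|v|^2dt<\infty$, so $\int v^\top dw$ has mean zero. Using in turn (8), Jensen's inequality, and Lemma 1,

$$\begin{aligned}\mathcal L(u;\eta)+\eta\Delta&\ge\mathbb E\Big[S_\eta(x)+\frac\lambda2\int|v|^2dt\Big]=-\lambda\,\mathbb E\log Y\\&\ge-\lambda\log\mathbb EY\\&\ge-\lambda\log Z_\eta.\end{aligned}\tag{13}$$

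*Attainment.* Solve (2) in the augmented filtration $(\mathcal F_t)$ of $w$, and let

$$M(t)=\mathbb E\big[e^{-S_\eta(\hat x)/\lambda}\,\big|\,\mathcal F_t\big].$$

This martingale starts at $Z_\eta$, stays in $(0,1]$, and is constant after $t_f$. Martingale representation gives $dM=M\theta^\top dw$, with $\int|\theta|^2dt<\infty$ a.s. and $\theta=0$ after $t_f$. Since $dw=\Sigma^\dagger(d\hat x-f\,dt)$, the processes $w$ and $\hat x$ generate the same augmented filtration. We may therefore take $\theta$ to be a progressively measurable functional of $\hat x$. Define $u^*=K\theta$, so that $Gu^*=\Sigma\theta$ and $|u^*|_R^2=\lambda|\theta|^2$.

Let $\mathbb P^*$ be the measure with density $M(T)/Z_\eta=\mathcal E(\theta)$. Under $\mathbb P^*$, the path $\hat x$ has law $Q_\eta$, the process $w^*=w-\int_{t_0}^\cdot\theta\,dt$ is a Wiener process, and

$$d\hat x=f\,dt+Gu^*dt+\Sigma\,dw^*.$$

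So $u^*$ is admissible. By Itô's formula,

$$-\lambda\log M(t)+\frac12\int_{t_0}^t|u^*|_R^2\,ds=-\lambda\log Z_\eta-\lambda\int_{t_0}^t\theta^\top dw^*.$$

The left side is nonnegative and the right side is a $\mathbb P^*$-local martingale, so this process is a supermartingale. Taking expectations at $t=T$ gives $\mathcal L(u^*;\eta)+\eta\Delta\le-\lambda\log Z_\eta$. Together with (13), this proves that $u^*$ is optimal and that (11) and (12) hold.

*Uniqueness.* If $u$ is optimal, all three inequalities in (13) are equalities. The first gives $u=KBu$, and the other two give $Y=Z_\eta$ a.s. For a Borel set $A\subset\mathcal T$, Lemma 1 with $H=\mathbf 1_Ae^{-S_\eta/\lambda}/Z_\eta$ then reads $\mathbb P(x\in A)\le Q_\eta(A)$. The same holds for $A^c$, so $x$ has law $Q_\eta$.

Both policies are functionals of the state history. Hence, under their common law $Q_\eta$, both $x-\int_{t_0}^\cdot(f+Gu)\,dt$ and $x-\int_{t_0}^\cdot(f+Gu^*)\,dt$ are continuous local martingales in the filtration of $x$. Their difference has finite variation, so it vanishes. Thus $Gu=Gu^*$ almost everywhere, and $u=K\Sigma^\dagger Gu=K\theta=u^*$. ∎

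### B. Strong Duality

By (12), the price $\eta$ multiplies the odds of failure by $e^{-\eta/\lambda}$. It remains to bring these odds down to $\Delta/(1-\Delta)$.

**Assumption 2 (Strict feasibility).** Some admissible policy $\tilde u$ satisfies $P_{\rm fail}(\tilde u)<\Delta$.

The next result contains [1, Theorem 3].

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Then $a>0$, and*

$$\eta^*=\lambda\log\max\Big\{1,\ \frac{(1-\Delta)\,b}{\Delta\,a}\Big\}\in[0,\infty)\tag{14}$$

*maximizes $g$. The unique optimal policy $u^*=u^*(\cdot\,;\eta^*)$ of (5) is also the unique optimal policy of Problem 1, and $C(u^*)=g(\eta^*)$. In particular, the duality gap is zero.*

*Proof.* Under $\tilde u$ the state avoids $F$ with positive probability, so Lemma 1 with $H=\mathbf 1_{F^c}e^{-S/\lambda}$ gives $a>0$.

Substitute (14) into (12). If $(1-\Delta)b\le\Delta a$, then $\eta^*=0$ and $P_{\rm fail}(u^*)\le\Delta$. Otherwise $P_{\rm fail}(u^*)=\Delta$. In both cases $u^*$ is feasible and

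$$C(u^*)=\mathcal L(u^*;\eta^*)=g(\eta^*).$$

By (6), $u^*$ solves Problem 1 and $\eta^*$ solves Problem 2. Finally, any solution $u$ of Problem 1 satisfies $\mathcal L(u;\eta^*)\le C(u)=g(\eta^*)$, so $u=u^*$ by Theorem 1. ∎

**Remark 2.** The right side of (12) is continuous in $\eta$. Thus [1, Assumption 3] holds whenever Assumption 1 does, which confirms the conjecture made there. Assumption 2 was used only to obtain $a>0$, and any admissible policy with $P_{\rm fail}<1$ would serve for that.

## V. Conclusion

Under the matching condition and strict feasibility, strong duality reduces to solving a scalar equation for the odds of failure. The optimal multiplier and the optimal cost are explicit in $a$ and $b$, which are expectations over the uncontrolled process and do not depend on $\eta$. The multiplier can therefore be estimated from one batch of uncontrolled trajectories, without dual ascent. The argument uses the matching condition in an essential way, and the closed form is specific to a single chance constraint.

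## Appendix: Feedback Form of the Optimal Policy

Problem 1 allows policies that depend on the state history, while [1] writes the optimal one as a function of the current state and time. We check that the policy of Theorem 1 has this form.

Let $S_\eta^t$ be defined as $S_\eta$, but with initial time $t$. Let $\mathbb E_{y,t}$ denote expectation for (2) started at $(y,t)\in\mathcal Q$, and put

$$\xi(y,t)=\mathbb E_{y,t}\big[e^{-S^t_\eta/\lambda}\big],\qquad J=-\lambda\log\xi-\eta\Delta.$$

**Proposition 1.** *Suppose Assumption 1 holds. Before the exit time, $u^*(\cdot\,;\eta)$ is a Borel function of $(x(t),t)$. If $\xi$ is $C^2$ in the state and $C^1$ in time on $\mathcal Q$, this function can be taken to be $-R^{-1}G^\top\partial_xJ$.*

*Proof.* We keep the notation of the proof of Theorem 1 and express $\theta$ as a forward derivative, following Föllmer (see [7, Proposition 3.9]). For $h>0$, let $\delta_hw(t)=w((t+h)\wedge T)-w(t)$ and

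$$\theta_h(t)=\frac1h\,\mathbb E^*[\delta_hw(t)\mid\mathcal F_t]=\mathbb E^*\Big[\frac1h\int_t^{(t+h)\wedge T}\theta\,ds\ \Big|\ \mathcal F_t\Big].$$

Since $u^*$ has finite cost, $\theta\in L^2(dt\times\mathbb P^*)$, and its time averages converge to it in that space as $h\downarrow0$. Conditioning on $\mathcal F_t$ is a contraction that fixes $\theta(t)$. Hence $\theta_h\to\theta$ in $L^2$, and almost everywhere along some sequence $h_j\downarrow0$.

On $\{t<t_f\}$ we have $S_\eta=\int_{t_0}^tV\,ds+S^t_\eta$. There, Bayes' rule and the Markov property give $\theta_h(t)=\kappa_h(\hat x(t),t)$, where

$$\kappa_h(y,t)=\frac{\mathbb E_{y,t}\big[e^{-S^t_\eta/\lambda}\,\delta_hw(t)\big]}{h\,\xi(y,t)}.$$

Let $\kappa=\lim_j\kappa_{h_j}$ where the limit exists, and $\kappa=0$ elsewhere. Then $u^*=(K\kappa)(x(t),t)$ almost everywhere before $t_f$.

The Markov property also gives $M(t)=\exp\big(-\frac1\lambda\int_{t_0}^tV\,ds\big)\,\xi(\hat x(t),t)$ for $t_0<t<t_f$. If $\xi$ has the stated smoothness, Itô's formula identifies $\theta=\Sigma^\top\partial_x\log\xi$. Since $K\Sigma^\top=\lambda R^{-1}G^\top$, we obtain $u^*=-R^{-1}G^\top\partial_xJ$. ∎
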